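# Asymptotically tight limits on truncated sequential quantum state learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum sequential scattering model learns a pure state one qubit at a time: its $k$-th layer is trained on the reduced state of the first $k$ qubits and then frozen. We ask how well any such learner can do when its layers are too narrow for the target. Suppose that the $n$-qubit pure target has fidelity at least $f$ with a matrix product state of bond dimension $D$, and that the learner has a memory of dimension $\lambda D$ for a fixed $\lambda>1$. We prove that, as $D\to\infty$ and $n/\log D\to\infty$, the best expected fidelity that can be guaranteed tends to
$$\Big(\max\Big\{0,\ \frac{\lambda f-1}{\lambda-1}\Big\}\Big)^2 .$$
The impossibility half is unconditional. It allows any cost function, exact marginals, unlimited computation, randomness and mid-circuit measurements. A polynomial-time learner with the original layer architecture attains the limit. For one-sweep truncation rules, which freeze only subspaces, the limit is the same expression without the square. A recent compression bound of Cedillo Vayson de Pradenne and Cotler is therefore asymptotically optimal among such rules, including randomized ones.

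## I. Introduction

Matrix product states can be prepared by a staircase of small unitaries [1] and learned by a sweep along the chain [2]. Jing, Liu, Ren and Wang [3] proposed a variational learner of this shape, the quantum sequential scattering model (QSSM). Each layer is trained to match one more prefix marginal of the target and is never revisited. They showed that learning can be exact when the layers are wide enough for the Schmidt ranks of the target. For other targets they cap the width, report good numerical results, and leave a performance guarantee for this truncated model as an open problem.

The natural benchmark is the best approximation of a given bond dimension $D$. Sequential singular value truncation has squared error within a factor $n-1$ of this benchmark [4]. Bakshi et al. [5] learn a state whose fidelity is within $\varepsilon$ of it, using bond dimension $n^2\,\mathrm{poly}(D,1/\varepsilon)$; see [6] for other networks. Cedillo Vayson de Pradenne and Cotler [7] recently gave a proper learner. They also showed that one sweep of singular value shrinkage, in the style of Frequent Directions [8], reaches the factor $(K+1)/(K+1-D)$ at bond dimension $K$, for every $n$. None of these procedures has to fix the state of an output qubit before examining the rest of the target. Tight examples are known for particular tensor decomposition algorithms [9], but we know of no limit that covers every sequential rule.

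This work proves such a limit and matches it for large bond dimensions. The limit has two sources. A learner must discard parts of the state before it knows which parts will stay simple, and this can drive its fidelity almost to zero when $f\le D/K$. It also cannot take back weight that it has already emitted, and this squares the fidelity. No change of cost function or optimizer removes either effect.

The proof treats sequential learning as an online problem. For deterministic learners the adversary resembles the one used for paging by Sleator and Tarjan [10]. Randomization improves paging exponentially [11], so randomized learners need a different argument. We hide the good approximation in a random family of candidates that is halved in every round. This device appears in the lower bound of Doron-Arad and Naor for online set cover [12]. We prove a density version of it that preserves the leading constant, and embed it in quantum states on which superposition gives the learner no advantage. The matching learner uses the shrinkage of [7], and the new step there is its conversion into unitary layers that can be frozen immediately.

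Section II defines the model and Section III states the results. Section IV describes the matching learner, and Section V describes the hard targets. Section VI lists what remains open. Complete proofs are in the appendices.

## II. Preliminaries

### A. Matrix product states

The target is a unit vector $\psi$ on qubits $q_1,\dots,q_n$, and $\rho_k$ is its reduced state on $q_1,\dots,q_k$. The *bond dimension* of $\psi$ is $\max_k\operatorname{rank}\rho_k$, the largest entry of the rank sequence of [3]. We write
$$F_D(\psi)=\max\{|\langle\phi|\psi\rangle|^2:\ \|\phi\|=1,\ \phi\text{ has bond dimension at most }D\}.$$
Logarithms written $\log$ have base two, and $x_+=\max\{x,0\}$. Identity tensor factors are often omitted.

### B. Sequential learners

**Definition 1.** A *sequential learner with memory $K$* has a random seed, independent of the target, and quantum registers $\mathcal M_0,\dots,\mathcal M_n$ of dimension at most $K$, with $\mathcal M_0$ and $\mathcal M_n$ trivial. At step $k$ it applies a quantum instrument from $\mathcal M_{k-1}$ to $q_k\otimes\mathcal M_k$. The instrument may depend arbitrarily on the seed, the earlier outcomes and the exact matrix $\rho_k$. The *fidelity* of the learner is $\langle\psi|\sigma|\psi\rangle$, where $\sigma$ is its output averaged over seeds and outcomes.

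The learner may know $n$, $D$ and any promised lower bound on $F_D(\psi)$. Its classical memory and computation are unlimited.

A QSSM of maximum width $w$ is a sequential learner with $K=2^{w-1}$. Its $k$-th layer acts within $q_k,\dots,q_{k+w-1}$, so at most $w-1$ used qubits pass to the next layer. All measurement statistics used to train that layer can be simulated from $\rho_k$ and the seed. This remains true for any ansatz, optimizer or cost function of the prefix marginals.

### C. Sweeps

**Definition 2.** A *sweep of rank $K$* chooses projectors $P_k$ on $q_1,\dots,q_k$ such that
$$P_0=1,\qquad P_k\le P_{k-1}\otimes I,\qquad \operatorname{rank}P_k\le K,$$
where $P_k$ is a function of $\rho_k$ and a random seed. Its *fidelity* is $\mathbb E\|P_n\psi\|^2$.

A sweep freezes only subspaces, and is credited with the best vector in the last one. Sequential singular value truncation [4], the disentangling scheme of [2] and the compression step of [7] are sweeps.

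Every sequential learner defines a sweep with the same fidelity. Refine its instruments so that each outcome has one Kraus operator, and enlarge the seed so that it also samples the outcomes. After step $k$ the learner then holds a pure state $\chi_k$ on $q_1\cdots q_k\mathcal M_k$. The support projectors $P_k$ of $\operatorname{Tr}_{\mathcal M_k}|\chi_k\rangle\langle\chi_k|$ satisfy Definition 2, and $P_n=|\chi_n\rangle\langle\chi_n|$.

A learner has one further property. Later steps preserve the trace when summed over outcomes, and do not act on emitted qubits. Hence
$$\text{the marginal of }\sigma\text{ on }q_1,\dots,q_k\text{ depends on the target only through }\rho_k. \tag{1}$$

## III. Main Results

The contributions are **(1)** a limit on all randomized sequential learners and sweeps at large bond dimension, **(2)** an efficient learner that matches it, and **(3)** a nearly exact limit on deterministic sweeps that also applies at small bond dimension.

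### A. The limit of sequential learning

For $D<K$ and $f\in[0,1]$ put
$$\alpha=1-\frac DK,\qquad a=\Big(\frac{Kf-D}{K-D}\Big)_+=\Big(1-\frac{1-f}{\alpha}\Big)_+ . \tag{2}$$

**Proposition 1.** *For every $\gamma\in(0,1)$ there is a constant $C=C(\gamma)$ with the following property. Let $f\in[0,1]$, and suppose that*
$$D\ge C,\qquad K-D\ge CK^{2/3},\qquad n\ge 2^{C/\alpha^2}\log K. \tag{3}$$

1. *Every sequential learner with memory $K$ has fidelity at most $a^2+\gamma$ on some $n$-qubit target with $F_D(\psi)\ge f$.*
2. *Every sweep of rank $K$ has fidelity at most $a+\gamma$ on some $n$-qubit target with $F_D(\psi)\ge f$.*

*In both cases the target can be chosen with bond dimension at most $K+\gamma(K-D)$.*

The proof is in Appendices A–C. The target does not depend on the seed. For fixed $\gamma$ and $K/D>1$, only $O(\log K)$ qubits are needed, so the result covers the polynomially growing Schmidt ranks considered in [3].

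**Corollary 2.** *Fix $\gamma\in(0,1)$.*

1. *There is a constant $C_1$ such that, if $K\ge C_1$ and $n\ge C_1\log K$, every sequential learner with memory $K$ has fidelity at most $\gamma$ on some target of bond dimension at most $(1+\gamma)K$ with $F_K(\psi)\ge1-\gamma$. If also $n\ge2^{K^{2/3}}\log K$, the target can be chosen with $F_K(\psi)\ge1-C_1K^{-1/3}$.*
2. *There are constants $D$ and $c>0$ such that, for all large $n$ and all $f\in[0,1]$, every sequential learner with memory at most $2^{cn}$ has fidelity at most $f^2+\gamma$ on some target with $F_D(\psi)\ge f$.*

For part 1, apply Proposition 1 with $f=D/K$, so that $a=0$, and use $F_K\ge F_D$. Take $D=\lceil(1-\gamma)K\rceil$ for the first claim and $D=K-\lceil CK^{2/3}\rceil$ for the second. For part 2, take $D=\lceil C\rceil$, $c=2^{-4C}$ and $K=\lfloor2^{cn}\rfloor$, and use $a\le f$.

Part 1 shows that exact learning has no robust counterpart at the same width. The architecture contains a state of fidelity $1-\gamma$ with the whole target, yet the learner returns an almost orthogonal state. Part 2 shows that the additive guarantee $F_D-\varepsilon$ of [5, 7] is impossible for frozen layers in general, even when their width is a small constant fraction of $n$.

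### B. A matching learner

**Proposition 3.** *For all $n$ and $K$ there is a sequential learner with memory $K$ whose fidelity, for every pure target and every $D\le K$, is at least $b^2$, where*
$$b=\Big(1-\frac{K+1}{K+1-D}\big(1-F_D(\psi)\big)\Big)_+ .$$
*Its layers are isometries, each chosen with one fair coin. For $K=2^{w-1}$ they extend to unitaries of width $\min\{w,k+1,n-k+1\}$. Given copies of the marginals in place of their exact values, it reaches expected fidelity $b^2-\gamma$ with $\mathrm{poly}(n,K,1/\gamma)$ copies and arithmetic operations.*

These are the widths used in Algorithm 1 of [3]. The proof is in Appendix D. The underlying sweep has fidelity at least $b$, which is the compression bound of [7].

Let $V_{\rm learn}(f)$ and $V_{\rm sweep}(f)$ be the suprema of the fidelities that learners and sweeps can guarantee over all targets with $F_D\ge f$. Since $b\ge a$ on these targets, under conditions (3) we obtain
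$$a^2\le V_{\rm learn}(f)\le a^2+\gamma,\qquad a\le V_{\rm sweep}(f)\le a+\gamma . \tag{4}$$

This also determines the best *error factor*, the least constant $c_*$ for which a learner can guarantee infidelity at most $c_*(1-F_D)$ on all targets of all lengths. Fix $K/D=\lambda>1$. Proposition 3 gives $c_*\le2\lambda/(\lambda-1)$. For $1/\lambda<f<1$ we have $1-a^2=(1+a)(1-f)\lambda/(\lambda-1)$. Letting $D\to\infty$ in (4), and then $f\to1$, shows that $c_*\to2\lambda/(\lambda-1)$. For sweeps the limit is $\lambda/(\lambda-1)$.

The table gives the limiting values for learners, in terms of the number of qubits added to the width $1+\log D$. Its first row comes from Corollary 2.

| Added qubits | Guarantee vanishes for | Guarantee at $f=0.9$ | Error factor |
|---|---|---|---|
| 0 | every fixed $f<1$ | $0$ | unbounded |
| 1 | $f\le1/2$ | $0.64$ | $4$ |
| 2 | $f\le1/4$ | $\approx0.751$ | $8/3$ |
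| 3 | $f\le1/8$ | $\approx0.784$ | $16/7$ |

### C. Deterministic rules

The constant in Proposition 1 is very large. For deterministic rules there is a simpler obstruction, with moderate constants and no gap required between $D$ and $K$.

**Proposition 4.** *Let $2\le D\le K$ and $\gamma\in(0,1)$. There is $n_1=O\big(\frac K\gamma\log\frac K\gamma\,\log K\big)$ such that, for $n\ge n_1$, every deterministic sweep of rank $K$ has fidelity at most $\gamma$ on some target of bond dimension at most $K+1$ with $F_D(\psi)\ge(D-1)/K$.*

The proof is in Appendix E. The statement includes learners that use neither randomness nor measurements. It places the best error factor of a deterministic sweep between $K/(K+1-D)$ and the value $(K+1)/(K+1-D)$ achieved in [7].

## IV. The matching sequential learner

### A. The algorithm

The learner keeps a contraction $L_k$ that compresses the first $k$ qubits of the target. At each step it lowers all eigenvalues of the compressed marginal by the same amount, as in [7, 8]. The part that survives can be generated by contractions $A_k$, and $A_k$ is already known at step $k$. A contraction into a space of no smaller dimension is the average of two isometries, and a coin chooses between them.

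Set $d_k=\min\{K,2^k,2^{n-k}\}$ and $\mathcal M_k=\mathbb C^{d_k}$. Inverses below are taken on the support.

**Algorithm 1.** Start with $L_0=1$. For $k=1,\dots,n$:

1. Obtain $Z_k=(L_{k-1}\otimes I)\rho_k(L_{k-1}\otimes I)^\dagger$, a matrix on $\mathbb C^{d_{k-1}}\otimes q_k$.
2. Write $Z_k=\sum_js_j|e_j\rangle\langle e_j|$ with $s_1\ge s_2\ge\cdots$, padded with zeros. Put $\theta=s_{K+1}$.
3. Define a map $J_k$ into $\mathbb C^{d_k}$, and update $L_k$:
$$J_k=\sum_{j:\,s_j>\theta}\sqrt{1-\theta/s_j}\;|j\rangle\langle e_j|,\qquad L_k=J_k(L_{k-1}\otimes I).$$
4. Form the vector
$$\nu_k=\sum_{j:\,s_j>\theta}\frac{s_j-\theta}{\sqrt{s_j}}\,|e_j\rangle|j\rangle\ \in\ \mathbb C^{d_{k-1}}\otimes(q_k\otimes\mathcal M_k).$$
Regard it as a $d_{k-1}\times2d_k$ matrix. Put $Y_k=\operatorname{Tr}_{q_k}Z_k$ and $A_k=(Y_k^{-1/2}\nu_k)^{T}$.
5. Write $A_k=V_k|A_k|$ with $V_k:\mathcal M_{k-1}\to q_k\otimes\mathcal M_k$ an isometry. With a fair random sign, freeze the $k$-th layer as
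$$V_k^{\pm}=V_k\Big(|A_k|\pm i\sqrt{I-|A_k|^2}\Big).$$

The signs never enter later computations.

### B. Evaluation from copies

The matrix $Z_k$ has dimension at most $2K$. To estimate an entry, apply $J_1,\dots,J_{k-1}$ to a copy of $\rho_k$ as successive two-outcome filters. Record zero if a filter fails, and otherwise measure the remaining $O(\log K)$ qubits. The real and imaginary parts of each entry are thus means of variables bounded by one.

By Hoeffding's inequality, $\mathrm{poly}(K,1/\delta,\log(n/\gamma))$ copies give a Hermitian estimate with Frobenius error at most $\delta/(2\sqrt{2K})$, except with probability $\gamma/(2n)$. Replace it by the nearest positive semidefinite matrix of rank at most $\min\{2^k,2^{n-k}\}$. Since $Z_k$ is such a matrix, this at most doubles the error. The result $\hat Z_k$ satisfies
$$\hat Z_k\ge0,\qquad\operatorname{rank}\hat Z_k\le\min\{2^k,2^{n-k}\},\qquad\|\hat Z_k-Z_k\|_1\le\delta. \tag{5}$$
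Steps 2–5 are then run on $\hat Z_k$.

## V. Hard target states

This section explains the construction informally. The target is an equal superposition of $M$ branches, each carrying a label. A *test* of a set $E$ of labels attaches a fresh maximally entangled pair to every branch in $E$, of a size that makes the total Schmidt rank slightly larger than $K$. A learner that keeps all branches of $E$ loses some weight in each test. After enough repetitions it has essentially lost a branch of $E$.

The tests are confined to a random set $G$ of labels. A hidden subset $S\subseteq G$, of density slightly above $\alpha=1-D/K$, occupies at least an $\alpha$ fraction of every tested set. Deleting the branches in $S$ lowers the bond dimension to $D$ and costs about $\alpha|G|/M$ in fidelity. We can therefore afford $|G|/M\approx1-a$.

The set $S$ is one of many random candidates. In each round, every large set that is consistent with all remaining candidates is tested, and then half of the candidates are eliminated. To survive a round, the learner must have deleted a disproportionate share of some remaining candidate. It can do this for only a few candidates before almost all of $G$ is gone, and each of those is soon eliminated.

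A sweep is left with the branches outside $G$, whose weight is about $a$. A learner does worse, because it emitted the first label before it knew $G$. On average only a fraction $a$ of its own output lies outside $G$, which gives the second factor of $a$.

## VI. Conclusion and Discussion

For pure targets and under conditions (3), Eq. (4) determines how far truncated sequential learning can be improved. At the width that suffices for exact learning, no error factor independent of the bond dimension is possible. One more qubit per layer allows the factor 4, which is asymptotically optimal. Further qubits bring the factor down towards 2. Going below these limits requires revisiting layers, using information beyond the prefix marginals, or assuming more about the target.

The results concern the worst case, and do not conflict with the good performance reported in [3] on physical examples. Proposition 3 is a guarantee for the QSSM architecture with a new training rule. It says nothing about greedy minimization of the Hilbert–Schmidt cost.

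The randomized problem remains open for $K-D=O(K^{2/3})$. At $K=D$ we know only that the best error factor lies between $\Omega(K^{1/3})$ and $2(K+1)$. The hard targets for that lower bound are very long, and randomization may help much more when $n$ is polynomial in $K$.

## References

[1] C. Schön, E. Solano, F. Verstraete, J. I. Cirac and M. M. Wolf, Sequential generation of entangled multiqubit states, Phys. Rev. Lett. 95, 110503 (2005).

[2] M. Cramer et al., Efficient quantum state tomography, Nat. Commun. 1, 149 (2010).

[3] M. Jing, G. Liu, H. Ren and X. Wang, Quantum sequential scattering model for quantum state learning, arXiv:2310.07797.

[4] I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33, 2295 (2011).

[5] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang, Learning the closest product state, arXiv:2411.04283.

[6] M. C. Caro, N. McHugh and S. Strelchuk, Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography, arXiv:2609.04165.

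[7] C. Cedillo Vayson de Pradenne and J. Cotler, Proper agnostic learning of matrix product states and tree tensor networks, arXiv:2609.30148.

[8] E. Liberty, Simple and deterministic matrix sketching, Proc. KDD (2013).

[9] M. Fahrbach and M. Ghadiri, A tight lower bound for the approximation guarantee of higher-order singular value decomposition, arXiv:2508.06693.

[10] D. D. Sleator and R. E. Tarjan, Amortized efficiency of list update and paging rules, Commun. ACM 28, 202 (1985).

[11] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator and N. E. Young, Competitive paging algorithms, J. Algorithms 12, 685 (1991).

[12] I. Doron-Arad and J. Naor, A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover, arXiv:2609.12183.

[13] R. T. Powers and E. Størmer, Free states of the canonical anticommutation relations, Commun. Math. Phys. 16, 1 (1970).

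---

# Supplementary Material

## Appendix A: Markov targets

We use Ky Fan's principle: if $Z\ge0$ and $P$ is a projector of rank at most $K$, then $\operatorname{Tr}PZ$ is at most the sum of the $K$ largest eigenvalues of $Z$.

Let $X_0,\dots,X_T$ be a Markov chain on a set $\Omega\subseteq\{0,1\}^\ell$, with transition matrices $Q_1,\dots,Q_T$. Its *Markov target* writes every state of the path twice:
$$\psi=\sum_{x_0,\dots,x_T}\sqrt{\Pr(x_0,\dots,x_T)}\;|x_0x_0\rangle|x_1x_1\rangle\cdots|x_Tx_T\rangle .$$
It has $2\ell(T+1)$ qubits. To reach a larger $n$ we append qubits in the state $|0\rangle$.

Let $c_t=(2t+1)\ell$ be the cut between the two copies of $x_t$. By the Markov property,
$$\psi=\sum_{x\in\Omega}u_t(x)\otimes v_t(x)$$
across this cut, where $u_0(x)=\sqrt{\Pr(X_0=x)}\,|x\rangle$ and
$$u_t(y)=\sum_x\sqrt{Q_t(x,y)}\;u_{t-1}(x)\otimes|x\rangle|y\rangle . \tag{A1}$$
The $v_t(x)$ are unit vectors that begin with $|x\rangle$, so they are orthonormal. Thus $\rho_{c_t}=\sum_xu_t(x)u_t(x)^\dagger$ depends only on the initial distribution and on $Q_1,\dots,Q_t$.

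**Lemma S1.** *If $\Omega_0,\dots,\Omega_T\subseteq\Omega$ each have at most $D$ elements, then $F_D(\psi)\ge\Pr[X_t\in\Omega_t\text{ for all }t]$. If this probability is one, $\psi$ has bond dimension at most $D$.*

*Proof.* Let $\phi$ be the part of the sum defining $\psi$ that runs over these paths. Both $\langle\phi|\psi\rangle$ and $\|\phi\|^2$ equal the stated probability. Every cut before the appended qubits lies inside, or at an end of, some block $|x_tx_t\rangle$. Group the terms of $\phi$ by the value of $x_t$. By the Markov property each group is a product vector across the cut, so the Schmidt rank is at most $|\Omega_t|$. ∎

The next lemma reduces an arbitrary choice of subspaces to a process on nonnegative weights.

**Lemma S2.** *Let $P_k$ be nested projectors of rank at most $K$, as in Definition 2. Put*
$$\pi_t(x)=\|P_{c_t}u_t(x)\|^2,\qquad\tilde\pi_t(y)=\sum_x\pi_{t-1}(x)Q_t(x,y).$$
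*Then $\|P_{c_t}\psi\|^2=\sum_x\pi_t(x)$. For $t\ge1$ we have $\pi_t\le\tilde\pi_t$ entrywise, and $\sum_x\pi_t(x)$ is at most the sum of the $K$ largest entries of $\tilde\pi_t$.*

*Proof.* The identity holds because the $v_t(x)$ are orthonormal. Let $\tilde u(y)=P_{c_{t-1}}u_t(y)$. This projector does not act on the registers $|x\rangle|y\rangle$ in (A1). Hence the $\tilde u(y)$ are mutually orthogonal and $\|\tilde u(y)\|^2=\tilde\pi_t(y)$.

Nesting gives $P_{c_t}u_t(y)=P_{c_t}\tilde u(y)$, so $\pi_t(y)\le\tilde\pi_t(y)$. It also gives
$$\sum_y\pi_t(y)=\operatorname{Tr}\Big[P_{c_t}\sum_y\tilde u(y)\tilde u(y)^\dagger\Big].$$
The nonzero eigenvalues of the inner sum are the nonzero entries of $\tilde\pi_t$, and Ky Fan's principle finishes the proof. ∎

Since $\sum_y\tilde\pi_t(y)=\sum_x\pi_{t-1}(x)$, we have the following consequence:
$$\text{if }N>K\text{ entries of }\tilde\pi_t\text{ are at least }\tau,\text{ then }\sum_x\pi_t(x)\le\sum_x\pi_{t-1}(x)-(N-K)\tau. \tag{A2}$$

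## Appendix B: A hidden dense set

Fix $\eta\in(0,1/64]$ and $p\in(0,1]$. Put
$$B=\Big\lceil\frac4{\eta^3p}\Big\rceil,\qquad R=\Big\lceil\frac{2B}{\eta^3}\Big\rceil\le\frac{11}{\eta^6p}.$$
Let $m\ge44\eta^{-9}p^{-2}$ be an integer, so that $R\le\eta^3pm/4$. Call a subset of $[m]=\{1,\dots,m\}$ *large* if it has at least $\eta m$ elements.

**Lemma S3.** *There are sets $S_y\subseteq[m]$, indexed by $y\in\{0,1\}^R$, such that:*

1. *$|S_y|\le(1+\eta)pm$ for every $y$;*
2. *for every large $U$, fewer than $B$ indices $y$ satisfy $|S_y\cap U|<(1-\eta)p|U|$.*

*If $p=1$, we may take $S_y=[m]$ for all $y$.*

*Proof.* Put each element into each set independently with probability $p$. By the Chernoff bounds, property 1 fails with probability at most $2^Re^{-\eta^2pm/3}<1/4$.

For fixed $y$ and a fixed large $U$, the inequality in property 2 holds with probability at most $e^{-\eta^3pm/2}$. These events are independent for distinct $y$. Property 2 therefore fails with probability at most
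$$2^m\big(2^Re^{-\eta^3pm/2}\big)^B\le2^me^{-B\eta^3pm/4}\le(2/e)^m<1/4.\qquad∎$$

Fix such a family. Say that $U$ is *thin for $y$* if $|S_y\cap U|<(1-2\eta)p|U|$. For $z\in\{0,1\}^R$, let $\mathcal Y_r$ be the set of strings that agree with $z$ in the first $r$ bits, and define
$$\mathcal E_r=\{E\subseteq[m]:\ E\text{ is large and is thin for no }y\in\mathcal Y_r\}.$$
This family depends only on $z_1,\dots,z_r$. Since $z\in\mathcal Y_r$,
$$|E\cap S_z|\ge(1-2\eta)p|E|\qquad\text{for all }E\in\mathcal E_r. \tag{B1}$$

**Lemma S4.** *Let $z$ be uniformly random. Suppose that $U_1\supseteq\dots\supseteq U_R$ are subsets of $[m]$, that $U_r$ is a function of $z_1,\dots,z_r$, and that $U_r\notin\mathcal E_r$ for all $r$ and $z$. Then $\Pr[U_R\text{ is large}]\le\eta$.*

*Proof.* Let $\mathcal A_r$ be the set of $y$ for which some large $U_s$ with $s\le r$ is thin, and let $\mathcal A_0=\emptyset$. We first show that $|\mathcal A_R|\le B/\eta^2$ for every $z$.

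Group the large sets $U_s$ by the integer $j\ge0$ with $(1-\eta)^{j+1}m<|U_s|\le(1-\eta)^jm$. There are at most $1+\eta^{-1}\ln(1/\eta)\le\eta^{-2}$ groups. Let $U'$ be the smallest set in a group. If a member $U_s$ of that group is thin for $y$, then
$$|S_y\cap U'|\le|S_y\cap U_s|<\frac{1-2\eta}{1-\eta}\,p|U'|\le(1-\eta)p|U'|.$$
By Lemma S3 each group contributes fewer than $B$ indices, which proves the bound.

Now let $\zeta_r=|\mathcal A_r\cap\mathcal Y_r|$. The set $\mathcal A_{r-1}\cap\mathcal Y_{r-1}$ is determined by $z_1,\dots,z_{r-1}$, and each of its elements stays in $\mathcal Y_r$ with probability $1/2$. Therefore
$$\mathbb E\zeta_r\le\tfrac12\mathbb E\zeta_{r-1}+\mathbb E|\mathcal A_r\setminus\mathcal A_{r-1}|.$$
Summing over $r$ and using $\zeta_0=0$ gives $\sum_{r=1}^R\mathbb E\zeta_r\le2B/\eta^2$.

If $U_R$ is large, then every $U_r$ is large. Since $U_r\notin\mathcal E_r$, it is thin for some $y\in\mathcal Y_r$, and so $\zeta_r\ge1$ for every $r$. Hence $R\Pr[U_R\text{ is large}]\le2B/\eta^2\le\eta R$. ∎

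## Appendix C: Proof of Proposition 1

### 1. Parameters

Put $\eta=\gamma^2/64$ and $C=200\eta^{-11}$. If $a>1-\eta$, both claimed bounds exceed one and a product target suffices. Assume from now on that $a\le1-\eta$. Define
$$p=\min\{1,(1+5\eta)\alpha\},\qquad M=\lceil90\eta^{-10}\alpha^{-2}\rceil,$$
$$m=\lfloor(1-7\eta)(1-a)M\rfloor,\qquad H=\lceil5\eta^{-4}\alpha^{-1}\rceil .$$
Conditions (3) give $\alpha^3K\ge C$. Together with the definitions, this yields
$$2M\le\eta\alpha K,\qquad m\ge\frac{\eta M}2\ge44\eta^{-9}p^{-2},\qquad a':=1-\frac mM\le a+8\eta. \tag{C1}$$
Appendix B therefore applies with these values of $\eta$, $p$ and $m$.

### 2. The random target

Choose a uniformly random $m$-element set $G\subseteq[M]$, and identify it with $[m]$ in increasing order. Independently, choose $z\in\{0,1\}^R$ uniformly. Each pair $(G,z)$ defines a Markov chain as follows.

The states are pairs $(i,j)\in[M]\times[2K]$, encoded in $\ell=\lceil2\log K\rceil$ bits. We call $i$ the label. The chain starts at $(i,1)$ with $i$ uniform, and the label never changes.

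For a nonempty $E\subseteq G$, put $N_E=\lceil(1+\eta\alpha)K/|E|\rceil$, so that
$$(1+\eta\alpha)K\le|E|N_E\le(1+\eta\alpha)K+M. \tag{C2}$$
A *test of $E$* is the transition that redraws $j$ uniformly from $[N_E]$ if $i\in E$, and sets $j=1$ otherwise. An *idle step* sets $j=1$ for every label.

The chain runs for $R$ rounds. Round $r$ goes through all $2^m$ subsets $E\subseteq G$ in a fixed order. It performs $H$ tests of $E$ if $E\in\mathcal E_r$, and $H$ idle steps otherwise.

Let $\psi$ be the Markov target of this chain. The number of steps is $T=RH2^m<M2^M$, so the number of qubits before padding is
$$2\ell(T+1)\le6M2^M\log K\le2^{2M}\log K\le2^{C/\alpha^2}\log K .$$

### 3. The target has a good approximation

By (C1) and (C2), each $X_t$ takes at most $(1+\eta\alpha)K+2M\le K+2\eta(K-D)$ values. Lemma S1 gives the claimed bound on the bond dimension of $\psi$.

Let $\Omega_t$ be the set of possible values of $X_t$ whose label is outside $S_z$. Suppose first that $p<1$. Then $(1-2\eta)p\ge(1+2\eta)\alpha$, and (B1), (C1) and (C2) give
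$$\begin{aligned}|\Omega_t|&\le\big(1-(1-2\eta)p\big)(K+\eta\alpha K+M)+M\\&\le K-(1+2\eta)\alpha K+\eta\alpha K+2M\ \le\ D.\end{aligned}$$
If $p=1$, then $S_z=G$ and $\alpha\ge0.9$, so $|\Omega_t|\le M\le C\le D$.

In both cases Lemma S1 gives $F_D(\psi)\ge1-|S_z|/M$. By Lemma S3 and (2),
$$\frac{|S_z|}M\le(1+\eta)(1+5\eta)(1-7\eta)\,\alpha(1-a)\le\alpha(1-a)\le1-f .$$
Thus $F_D(\psi)\ge f$ for every choice of $(G,z)$.

### 4. Every sweep loses the labels in $G$

Fix $G$ and the seed of the sweep. Define the retained fraction of label $i$ by
$$g_t(i)=M\sum_j\pi_t(i,j).$$
Labels never change, so Lemma S2 shows that $g_t(i)$ is nonincreasing in $t$. Also $g_0(i)\le1$.

Let $U_r$ be the set of $i\in G$ with $g_t(i)\ge\eta$ at the last step $t$ of round $r$. These sets are nested. The transitions up to that step depend only on $z_1,\dots,z_r$. By Appendix A, so do $u_t$ and $\rho_{c_t}$, and hence so do $P_{c_t}$ and $U_r$.

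We claim that $U_r\notin\mathcal E_r$. Otherwise the set $E=U_r$ was tested $H$ times in round $r$. By monotonicity, every $i\in E$ had retained fraction at least $\eta$ throughout those tests. In each of them, $\tilde\pi_t$ therefore had $N=|E|N_E$ entries of size at least $\eta/(MN_E)$. By (A2), each test lowered the total weight by at least
$$\frac{(N-K)\eta}{MN_E}=\Big(1-\frac KN\Big)\,\eta\,\frac{|E|}M\ge\frac{\eta\alpha}2\cdot\eta\cdot\frac{\eta^2}2=\frac{\eta^4\alpha}4 .$$
Here we used (C2) and $|E|\ge\eta m\ge\eta^2M/2$. The $H$ tests would remove weight at least $5/4$ from a total of at most one. This contradiction proves the claim.

Lemma S4 now gives $\mathbb E_z|U_R|\le2\eta m$. Write $\psi=\psi_{\rm in}+\psi_{\rm out}$, according to whether the label is in $G$, and let $P=P_{c_T}$. Then
$$\|P\psi_{\rm in}\|^2=\frac1M\sum_{i\in G}g_T(i)\le\eta+\frac{|U_R|}M .$$
Averaging over $z$, $G$ and the seed, we get
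$$\mathbb E\|P\psi_{\rm in}\|^2\le3\eta. \tag{C3}$$

### 5. Sweeps

The labels outside $G$ have total weight $a'$. By nesting and Lemma S2,
$$\mathbb E\|P_n\psi\|^2\le\mathbb E\|P\psi\|^2\le a'+3\eta\le a+11\eta\le a+\gamma .$$
For some fixed $(G,z)$, the expectation over the seed alone is no larger. This proves part 2.

### 6. Learners

Take the sweep defined by the learner in Section II C, and let $\chi=\chi_n$ be its random pure output. Nesting gives $P\chi=\chi$.

Let $\Lambda_G$ be the projector on the first $\ell$ qubits onto the span of the states $|(i,1)\rangle$ with $i\notin G$. Then $\psi_{\rm out}=\Lambda_G\psi$ and $\|\psi_{\rm out}\|^2=a'$. Consequently
$$|\langle\psi|\chi\rangle|\le\sqrt{a'}\,\|\Lambda_G\chi\|+\|P\psi_{\rm in}\|. \tag{C4}$$

The marginal $\rho_\ell=M^{-1}\sum_i|(i,1)\rangle\langle(i,1)|$ is the same for all $(G,z)$. By (1), so is the marginal $\sigma_\ell$ of the averaged output. Every label lies outside $G$ with probability $a'$, so
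$$\mathbb E\|\Lambda_G\chi\|^2=\operatorname{Tr}\big[\sigma_\ell\,\mathbb E_G\Lambda_G\big]\le a'.$$
Minkowski's inequality, (C3) and (C4) now give
$$\big(\mathbb E|\langle\psi|\chi\rangle|^2\big)^{1/2}\le a'+\sqrt{3\eta}\le a+8\eta+\sqrt{3\eta}\le a+\gamma/2 .$$
The left side and $a$ are both at most one, so $\mathbb E|\langle\psi|\chi\rangle|^2\le a^2+\gamma$. Fixing a suitable $(G,z)$ proves part 1. ∎

**Remark 1 (look-ahead).** Suppose that step $k$ may depend on $\rho_{\min\{k+h,n\}}$. Insert $h$ qubits in the state $|0\rangle$ after the cut $c_0$ and after the cut that ends each round. Looking ahead from these cuts reveals nothing, and they are the only cuts at which the proof restricts the learner's knowledge. The inserted qubits do not affect Lemmas S1 and S2. Since $R+1\le C/\alpha$, Proposition 1 still holds whenever $n\ge2^{C/\alpha^2}\log K+Ch/\alpha$. For fixed $\gamma$ and $K/D$, this allows a look-ahead of a small constant fraction of the chain.

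## Appendix D: Proof of Proposition 3

We analyze Algorithm 1 run on estimates $\hat Z_k$ that satisfy (5). Exact marginals are the case $\delta=0$. Thus $s_j$, $e_j$, $\theta$ and $Y_k$ are computed from $\hat Z_k$. Put $\kappa=(K+1)/(K+1-D)$.

### 1. The layers are well defined

At most $\min\{K,\operatorname{rank}\hat Z_k\}\le d_k$ eigenvalues exceed $\theta$. Hence $J_k$ and $L_k$ are contractions into $\mathbb C^{d_k}$.

The marginal of $\nu_k$ on $\mathbb C^{d_{k-1}}\otimes q_k$ is
$$\sum_{j:\,s_j>\theta}\frac{(s_j-\theta)^2}{s_j}|e_j\rangle\langle e_j|\le\hat Z_k .$$
Tracing out $q_k$ gives $\nu_k\nu_k^\dagger\le Y_k$ in matrix notation. Therefore $\|A_k\|\le1$ and
$$Y_k^{1/2}A_k^T=\nu_k. \tag{D1}$$

Since $d_{k-1}\le2d_k$, the polar factor $V_k$ can be chosen to be an isometry. The matrices $|A_k|\pm i\sqrt{I-|A_k|^2}$ are unitary. So $V_k^+$ and $V_k^-$ are isometries whose average is $A_k$.

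If $K=2^{w-1}$, store $\mathcal M_k$ in the $\log d_k$ qubits after $q_k$. Then $V_k^\pm$ extends to a unitary on the $1+\log d_k=\min\{w,k+1,n-k+1\}$ qubits starting at $q_k$.

### 2. Weight that survives shrinkage

For $\delta=0$, the following is a form of the compression bound in [7, Section 2.3 and Corollary C.9]. We prove it here because we need it for the surviving weight and for estimated matrices.

**Lemma S5.** $|L_n\psi|^2\ge1-\kappa\,(1-F_D(\psi))-2\kappa n\delta$.

*Proof.* Let $\phi$ attain $F_D(\psi)$, and let $\Pi_k$ project onto the support of its marginal on $q_{k+1},\dots,q_n$. Then $\Pi_0=|\phi\rangle\langle\phi|$, $\Pi_n=1$, $\operatorname{rank}\Pi_k\le D$ and $\Pi_{k-1}\le I\otimes\Pi_k$. Put
$$\psi_k=L_k\psi,\qquad\beta_k=\|(I-\Pi_k)\psi_k\|^2,\qquad W_k=(I-J_k^\dagger J_k)^{1/2}.$$
The operators $J_k$ and $W_k$ act on different registers from $\Pi_k$. Hence
$$\beta_{k-1}\ge\|(I-\Pi_k)\psi_{k-1}\|^2=\beta_k+\|(I-\Pi_k)W_k\psi_{k-1}\|^2 .$$

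For $Z\ge0$, let $\operatorname{tail}(Z)$ be the sum of all but the $D$ largest eigenvalues. It is the minimum of $\operatorname{Tr}[(I-P)Z]$ over projectors of rank at most $D$, so it is 1-Lipschitz in trace norm. The squared Schmidt coefficients of $W_k\psi_{k-1}$ at cut $k$ are the eigenvalues of $W_kZ_kW_k$. By Ky Fan's principle, the last term above is at least $\operatorname{tail}(W_kZ_kW_k)$.

The matrix $W_k\hat Z_kW_k$ has eigenvalues $\min\{s_j,\theta\}$, and the largest $K+1$ of these equal $\theta$. Its $D$ largest eigenvalues therefore make up at most a fraction $D/(K+1)$ of its trace, and its tail is at least $1/\kappa$ times its trace. Using (5) once for the tail and once for the trace,
$$\beta_{k-1}-\beta_k\ge\frac{\operatorname{Tr}W_kZ_kW_k}\kappa-2\delta=\frac{\|\psi_{k-1}\|^2-\|\psi_k\|^2}\kappa-2\delta .$$
Sum over $k$, and use $\beta_0=1-F_D(\psi)$ and $\beta_n=0$. ∎

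The projectors $P_k$ onto the ranges of $L_k^\dagger$ form a sweep of rank $K$, and $L_n^\dagger L_n\le P_n$. For $\delta=0$ this sweep has fidelity at least $b$, as used in (4).

### 3. The frozen layers reproduce the surviving part

Define $\mu_0=1$ and
$$\mu_k=\sum_{j:\,s_j>\theta}\sqrt{s_j-\theta}\,|j\rangle|j\rangle\in\mathbb C^{d_k}\otimes\mathcal M_k .$$
Then $\nu_k=(J_k^\dagger\otimes I)\mu_k$. As a matrix, $\mu_k=(J_k\hat Z_kJ_k^\dagger)^{1/2}$.

**Lemma S6.** *The vector $\xi_k=A_k\cdots A_1$ on $q_1\cdots q_k\mathcal M_k$ satisfies $\|\xi_k-(L_k^\dagger\otimes I)\mu_k\|\le k\sqrt{2\delta}$.*

*Proof.* Both $Y_k$ and the matrix $\mu_{k-1}^2$ are within $\delta$ of $L_{k-1}\rho_{k-1}L_{k-1}^\dagger$ in trace norm. The Powers–Størmer inequality [13] states that $\|Y^{1/2}-Y'^{1/2}\|_2^2\le\|Y-Y'\|_1$ for $Y,Y'\ge0$. With (D1), it gives
$$\|(I\otimes A_k)\mu_{k-1}-\nu_k\|=\|(\mu_{k-1}-Y_k^{1/2})A_k^T\|_2\le\sqrt{2\delta}.$$
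Applying the contraction $L_{k-1}^\dagger$ to the first factor yields
$$\|A_k(L_{k-1}^\dagger\otimes I)\mu_{k-1}-(L_k^\dagger\otimes I)\mu_k\|\le\sqrt{2\delta}.$$
Since $\|A_k\|\le1$, the claim follows by induction. ∎

At $k=n$, both $\mu_n\ge0$ and $L_n\psi$ are scalars, and $\big|\mu_n^2-|L_n\psi|^2\big|\le\delta$. Hence $\mu_n|L_n\psi|\ge|L_n\psi|^2-\delta$. Lemmas S5 and S6 give
$$|\langle\psi|\xi_n\rangle|\ge(b-\varepsilon)_+,\qquad\varepsilon=(2\kappa n+1)\delta+n\sqrt{2\delta}.$$

Condition on all the estimates. The signs are independent and do not influence any $A_k$. The output $\chi=V_n^\pm\cdots V_1^\pm$ therefore has mean $\xi_n$, and Jensen's inequality gives
$$\mathbb E|\langle\psi|\chi\rangle|^2\ge|\langle\psi|\xi_n\rangle|^2\ge b^2-2\varepsilon .$$

For exact marginals, $\varepsilon=0$. For estimated marginals, $\kappa\le K+1$, so an inverse polynomial $\delta$ makes $\varepsilon\le\gamma/4$. By Section IV B, all $n$ estimates satisfy (5) except with probability $\gamma/2$. The expected fidelity is then at least $b^2-\gamma$. All matrices that must be stored have dimension at most $2K$, because $L_k$ is kept as the list $J_1,\dots,J_k$. ∎

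## Appendix E: Proof of Proposition 4

Put $\tau=\gamma/(2K+1)$ and $T=\lceil\tau^{-1}(1+\ln(1/\tau))\rceil$. We build a Markov chain of $T$ steps on $\{0,1,\dots,K\}$, starting at $0$. Its target needs $n_1=2(T+1)\lceil\log(K+1)\rceil$ qubits.

The sweep is deterministic, so $\pi_{t-1}$ is determined by $Q_1,\dots,Q_{t-1}$. We may therefore use it to choose $Q_t$:

- If some $j\ge1$ has $\pi_{t-1}(j)\le\tau$, take the least such $j$. Let $Q_t$ move $0$ to $j$ with probability $\tau$, and otherwise leave the state unchanged. Call this a *feeding step*.
- If there is no such $j$, let $Q_t$ be the identity.

By Lemma S2 and induction, $\pi_t(j)\le2\tau$ for all $t$ and all $j\ge1$. Also, $\pi_t(0)$ is nonincreasing.

Suppose that $\pi_T(0)>\tau$. Each feeding step multiplies $\pi_t(0)$ by at most $1-\tau$, so there are fewer than $\tau^{-1}\ln(1/\tau)$ feeding steps. In every other step, all $K+1$ entries of $\tilde\pi_t$ exceed $\tau$. By (A2) there are at most $1/\tau$ such steps. The total is less than $T$, a contradiction. Hence
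$$\|P_n\psi\|^2\le\sum_x\pi_T(x)\le(2K+1)\tau=\gamma .$$

By Lemma S1 the target has bond dimension at most $K+1$. Finally, let every $\Omega_t$ consist of $0$ and the $D-1$ nonzero states that are most likely at time $T$. The nonzero states are absorbing, so a path stays in this set exactly when it ends there. That has probability at least $(D-1)/K$, and Lemma S1 gives $F_D(\psi)\ge(D-1)/K$. ∎
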